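# Minimal Design Conditions for the Consistency of the Multivariate Convex Least Squares Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seijo and Sen proved that the least squares estimator of a convex function on $\mathbb R^d$, and its subdifferentials, are strongly consistent when every open set receives a positive fraction of the $n$ observations. We determine how far this requirement can be lowered, allowing adaptively chosen designs and martingale difference errors. Under a moment condition and a tightness condition, it suffices that every open set receive many more than $n^{\gamma_d}$ observations, with an extra logarithmic factor when $d=4$. Here $\gamma_d=(d-1)/(d+3)$ for $2\le d\le4$ and $\gamma_d=(2d-5)/(2d-1)$ for $d\ge4$. A constant multiple of $n^{\gamma_d}$ does not suffice, even for nonrandom designs and Gaussian errors.

## 1 Introduction

Let $\mathfrak X\subset\mathbb R^d$ be closed and convex, with nonempty interior $\mathfrak X^\circ$, and suppose that we observe
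$$Y_i=\phi(X_i)+\epsilon_i,\qquad i=1,2,\dots,$$
where $X_i\in\mathfrak X$ and $\phi:\mathbb R^d\to\mathbb R$ is convex. We ask how many of the first $n$ design points must fall in each part of $\mathfrak X$ for convex least squares to recover $\phi$, wherever the others are placed.

Hanson and Pledger (1976) proved consistency on the line when every interval is sampled with positive frequency. The multivariate estimator was studied by Kuosmanen (2008). Seijo and Sen (2011, Theorems 3.1 and 3.2) showed that it converges almost surely, uniformly on compact subsets of $\mathfrak X^\circ$, and that its subgradients are consistent. Their designs, fixed or independent, have a limiting distribution equivalent to Lebesgue measure. Lim and Glynn (2012) obtained consistency for independent and identically distributed data, also under misspecification.

Later work has concentrated on risk bounds; see Han and Wellner (2016), Kur et al. (2024), Wang (2026) and Cheng and Zhang (2026). Their bounds concern regular grids or samples from a fixed distribution. Irregular designs were considered by Bellec (2018), for the error at the design points, and adaptive sampling by Simchowitz et al. (2018), both for $d=1$. In linear regression, Lai and Wei (1982) showed that slightly more than logarithmic excitation gives consistency under adaptive sampling. We know of no counterpart for multivariate convex regression.

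We show that the answer is governed by the exponent
$$\gamma_d=\frac{d-1}{d+3}\quad(2\le d\le4),\qquad \gamma_d=\frac{2d-5}{2d-1}\quad(d\ge4).$$
Theorem 3.1 contains both theorems of Seijo and Sen. Given enough moments, it reduces the required number of observations in each open set from order $n$ to just above $n^{\gamma_d}$. Theorem 3.2 is a converse. The two results match exactly for every $d\ge2$ except $d=4$, where a factor $(\log n)^{8/7}$ separates them. The converse also shows that adding correctly specified observations in the interior can destroy consistency.

This threshold lies below what the total squared error at the design points would give. Even under a Lipschitz constraint, that error can have order $n^{d/(d+4)}$ for $d\le3$ and $n^{1-2/d}$ for $d\ge5$. In the plane this is $n^{1/3}$, while the threshold is $n^{1/5}$. We instead modify an inaccurate fit so that the noise can oppose the modification only in a thin layer around a hypersurface.

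Several tools come from earlier work. Local perturbations of the fit were used by Dümbgen et al. (2004), and perturbations lying between the fit and the truth by Schmidt-Hieber and Zamolodtchikov (2024). Peng (2026) develops the principle that only the complexity of the perturbations matters. We also use truncated chaining as in Birgé and Massart (1993), the supermartingale of Bercu and Touati (2008), and an iteration of the kind in Giaquinta and Giusti (1982). The new ingredients are the comparison functions of Lemma 2.2 and the entropy bound of Lemma 3.1.

Section 2 constructs the comparison functions. Section 3 describes the designs and states and proves the main results. The supporting lemmas are proved in Section 4, and the Appendix contains a covering bound.

## 2 Characterization and finite sample properties

We write $B(x,r)$ for a closed ball and $\|f\|_K=\sup_K|f|$. A *support plane* of a convex function $f$ at $x$ is an affine $\ell\le f$ with $\ell(x)=f(x)$. A function is *sublinear* if it is convex and positively homogeneous. Put
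$$N_n(K)=\#\{i\le n:X_i\in K\},\qquad T_n(K)=\sum_{i\le n:\,X_i\notin K}\epsilon_i^2,\qquad S_n(h)=\sum_{i\le n}h(X_i)^2 .$$
The positive constants $c$ and $C$ may change from line to line.

### 2.1 The estimator

A *least squares estimator* is any convex $\psi_n:\mathbb R^d\to\mathbb R$ minimizing $\sum_{i\le n}(Y_i-\psi_n(X_i))^2$. One exists by Seijo and Sen (2011, Lemmas 2.2 and 2.3). Their particular estimator is polyhedral, so it agrees with some $\psi_n$ on the convex hull of the design. Under our assumptions this hull eventually contains any compact subset of $\mathfrak X^\circ$, so our results apply to their estimator.

Set $u=\psi_n-\phi$. We say that $g$ lies *between* $\psi_n$ and $\phi$ if $\min(\psi_n,\phi)\le g\le\max(\psi_n,\phi)$.

**Lemma 2.1.** *Let $g:\mathbb R^d\to\mathbb R$ be convex and $h=\psi_n-g$. Then*
$$\sum_{i\le n}u(X_i)h(X_i)\le\sum_{i\le n}\epsilon_ih(X_i).\tag{1}$$
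*If $g$ lies between $\psi_n$ and $\phi$, then for every set $K$,*
$$S_n(h)\le T_n(K)+2\sum_{i\le n:\,X_i\in K}\epsilon_ih(X_i).\tag{2}$$

**Proof.** Differentiating the criterion along the segment from $\psi_n$ to $g$ gives (1). If $g$ lies between $\psi_n$ and $\phi$, then $h^2\le uh$. For $X_i\notin K$, use $2\epsilon_ih(X_i)\le\epsilon_i^2+h(X_i)^2$. ∎

### 2.2 Comparison functions

To each $x_0$ and $t>0$ with $|u(x_0)|\ge2t$ we attach a function $h$, called the *correction at $(x_0,t)$*. It will be such that $\psi_n-h$ is convex and lies between $\psi_n$ and $\phi$.

If $u(x_0)\le-2t$, take a support plane $\ell$ of $\phi$ at $x_0$ and let $h=-(\ell-\psi_n)_+$.

If $u(x_0)\ge2t$, put $F=\max(\psi_n,\phi)$. For $0<s\le t$, let $\mathcal P_s$ be the set of affine $\ell\le F$ with $\ell(x_0)=\phi(x_0)+s$, and define
$$U_s=\sup\mathcal P_s,\qquad G_s=\sup\{\ell\text{ affine}:\ \ell\le\psi_n,\ \ell(x_0)\le\phi(x_0)+s\},$$
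$$g_s=\max(U_s,G_s),\qquad h_s=\psi_n-g_s .$$
Both families are nonempty, and the graph of $U_s$ is a cone with apex above $x_0$. The correction is $h=h_t$.

**Lemma 2.2.**

1. *The function $g_s$ is convex, lies between $\psi_n$ and $\phi$, and satisfies $g_s(x_0)=\phi(x_0)+s$.*
2. *If $0<s'<s$ and $h_s(x)\ne0$, then $g_s(x)=U_s(x)$, $g_{s'}(x)=U_{s'}(x)$ and*
$$|h_{s'}(x)|=|h_s(x)|+|U_s(x)-U_{s'}(x)|.\tag{3}$$

**Proof.** Fix $x$, and let $\ell_1$ and $\ell_2$ be support planes of $\psi_n$ and $\phi$ at $x$. Note that $\ell_2(x_0)\le\phi(x_0)$.

In part 1 only the bound $g_s\ge\min(\psi_n,\phi)$ needs proof. If $\ell_1(x_0)\le\phi(x_0)+s$, then $G_s(x)=\psi_n(x)$. Otherwise some convex combination of $\ell_1$ and $\ell_2$ belongs to $\mathcal P_s$, and its value at $x$ is at least $\min(\psi_n(x),\phi(x))$.

For part 2, suppose first that $h_s(x)>0$. Then $\ell_1(x)=F(x)$ and $\ell_1(x_0)>\phi(x_0)+s$. Let $r\in\{s,s'\}$. Any affine $\ell\le F$ with $\ell(x_0)\le\phi(x_0)+r$ has a convex combination with $\ell_1$ that belongs to $\mathcal P_r$, and this combination is at least $\ell(x)$ at $x$. Hence $G_r(x)\le U_r(x)$ and $U_{s'}(x)\le U_s(x)<\psi_n(x)$. These inequalities give the assertions.

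Now suppose that $h_s(x)<0$. Then $U_s(x)>\psi_n(x)$ and $\ell_2(x)=F(x)$. Any $\ell\in\mathcal P_s$ has a convex combination with $\ell_2$ that belongs to $\mathcal P_{s'}$ and is at least $\ell(x)$ at $x$. Hence $U_{s'}(x)\ge U_s(x)>\psi_n(x)\ge\max(G_s(x),G_{s'}(x))$, and the assertions follow again. ∎

## 3 Consistency of the least squares estimator

### 3.1 Adaptive design

Let $(\mathcal F_i)$ be a filtration. Assume that $X_i$ is $\mathcal F_{i-1}$-measurable, and that $\epsilon_i$ is $\mathcal F_i$-measurable and square integrable with $\mathbf E(\epsilon_i\mid\mathcal F_{i-1})=0$. Put $W_i=1+\epsilon_i^2+\mathbf E(\epsilon_i^2\mid\mathcal F_{i-1})$. For some $p\in[2,\infty)$ and some positive, possibly random, numbers $m_n$, we require the following almost surely.

- **(C1)** $\sup_n n^{-1}\sum_{i\le n}W_i^{p/2}<\infty$.
- **(C2)** $\liminf_nN_n(B)/m_n>0$ for every ball $B\subset\mathfrak X^\circ$.
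- **(C3)** $\inf_K\limsup_nT_n(K)/m_n=0$, where $K$ ranges over the compact subsets of $\mathfrak X^\circ$.

No upper bound is placed on the concentration of the design within a compact subset of $\mathfrak X^\circ$.

Each of the three sets of assumptions of Seijo and Sen implies (C1)–(C3) with $p=2$ and $m_n=n$. To see this, let $\mathcal F_i$ be generated by the first $i$ observations and $X_{i+1}$. Their limiting design measure, which is a probability measure as in their proofs, charges every ball and gives mass one to $\mathfrak X^\circ$. This gives (C2), and shows that the limiting fraction of points outside a large compact subset of $\mathfrak X^\circ$ is small. The strong law of large numbers then gives (C1) and (C3).

### 3.2 Forced exploration

The converse is stated for the following special case.

- **(E1)** The errors are identically distributed, with mean zero and finite positive variance, and $\epsilon_i$ is independent of $\mathcal F_{i-1}$.
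- **(E2)** There is an infinite nonrandom set of exploration times, $m_n$ of which are at most $n$. At the $j$th such time the design point is a nonrandom $z_j\in\mathfrak X$. The empirical measures of $(z_j)$ converge weakly to a probability measure $\nu$ with support $\mathfrak X$ and $\nu(\mathfrak X^\circ)=1$. All other design points are called *free*, and lie in a fixed ball $B_0\subset\mathfrak X^\circ$.

The portmanteau theorem and the strong law give (C2) and (C3). Condition (C1) holds if $\mathbf E|\epsilon_1|^p<\infty$.

### 3.3 Main results

Define
$$a_n=\begin{cases}n^{\gamma_d},&d\ne4,\\ n^{3/7}(\log n)^{8/7},&d=4,\end{cases}\qquad
p_d=\begin{cases}\frac{8}{d-1},&2\le d\le4,\\ \frac{4d-8}{2d-5},&d\ge5,\end{cases}\qquad
b_n=\begin{cases}\sqrt n\log n,&d\le4,\\ n^{1-2/d},&d\ge5.\end{cases}$$

**Theorem 3.1.** *Assume (C1)–(C3) and one of the following:*

- *(a) $d\ge2$, $p>p_d$ and $m_n/a_n\to\infty$ almost surely;*
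- *(b) $d\ge1$, $p=2$ and $m_n/b_n\to\infty$ almost surely.*

*Then, on an event of probability one, every sequence of least squares estimators has these properties.*

- *(i) $\|\psi_n-\phi\|_K\to0$ for every compact $K\subset\mathfrak X^\circ$.*
- *(ii) The directional derivatives satisfy $\limsup_n\psi_n'(x;v)\le\phi'(x;v)$ for all $x\in\mathfrak X^\circ$ and $v\in\mathbb R^d$.*
- *(iii) For all $x\in\mathfrak X^\circ$ and $\eta>0$, eventually $\partial\psi_n(x)\subset\partial\phi(x)+B(0,\eta)$.*
- *(iv) If $\phi$ is differentiable at each point of a compact $K\subset\mathfrak X^\circ$, then*
$$\sup\{|\xi-\nabla\phi(x)|:x\in K,\ \xi\in\partial\psi_n(x)\}\to0.$$

Since $b_n=o(n)$, case (b) already contains the theorems of Seijo and Sen. We do not claim that $b_n$ is optimal. The next result shows that the exponent in case (a) is.

**Theorem 3.2.** *Let $d\ge2$, let $\mathfrak X$ be bounded, and assume (E1), (E2) and $\liminf_n m_n/n^{\gamma_d}<\infty$. There is a nonrandom choice of the free points with the following property. For every differentiable convex $\phi$, with probability one no sequence of least squares estimators satisfies (i).*

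**Corollary 3.3.** *Let $d\ge2$ with $d\ne4$, let $\mathfrak X$ be bounded, and assume (E1), (E2) and $\mathbf E|\epsilon_1|^p<\infty$ for some $p>p_d$. Then (i)–(iv) hold almost surely for every convex $\phi$ and every rule for choosing the free points if and only if $m_n/n^{\gamma_d}\to\infty$.*

If the free observations are discarded, case (b) gives consistency whenever $m_n\to\infty$. The failure in Theorem 3.2 is therefore caused by the additional data.

*Remark.* Condition (C3) cannot be omitted, even when $m_n=n$. Let $\mathfrak X$ be the unit ball with $d\ge2$, let $\phi=0$, and assume (E1). Let the odd-numbered points be equidistributed in $\mathfrak X^\circ$, and let the even-numbered ones be distinct boundary points. If (i) held, then $\psi_n(x)\ge2\psi_n(x/2)-\psi_n(0)\ge-o(1)$ on $\mathfrak X$, so each residual would be at most $\epsilon_i+o(1)$. By (1), the residuals sum to zero, and those at vertices of the convex hull are nonpositive. Hence $0\le\sum_{i\text{ odd}}\epsilon_i+\sum_{i\text{ even}}\min(\epsilon_i,0)+o(n)$, contrary to the strong law.

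### 3.4 Proof of the main results

*Proof of Theorem 3.1.* Let $r_n=a_n$ in case (a) and $r_n=b_n$ in case (b), and put $\vartheta=1-2/p$.

**Step I.** We first bound the complexity of convex functions near a hypersurface. Let $D=B(0,1/2)$. For an integer $A\ge1$, let $\mathcal C_A$ consist of the pairs $(h,\Delta)$ of functions on $D$ of the form
$$h=f_1-f_2,\qquad \Delta(x)=1+\rho_1(x-x_0)-\rho_2(x-x_0).$$
Here $x_0\in D$, the $f_j$ are convex and $A$-Lipschitz on $\mathbb R^d$ with $|f_j(0)|\le A$, and the $\rho_j$ are sublinear and $A$-Lipschitz. Note that $|h|+|\Delta|\le6A$ on $D$. With $\chi(y)=\min\{1,(2-y)_+\}$, define
$$h^{[\delta]}=\frac h{6A}\,\chi\!\left(\frac{|h|+|\Delta|}{6A\delta}\right),\qquad0<\delta\le1.$$
The *$\tau$-entropy* of a class is the logarithm of its $\tau$-covering number in the supremum norm.

**Lemma 3.1.** *Let $d\ge2$. There are $C$ and $q\ge1$, depending only on $d$, such that for $0<\tau\le\delta\le1$ the $\tau$-entropy of $\{h^{[\delta]}:(h,\Delta)\in\mathcal C_A\}$ is at most $CA^q\delta^{1/2}\tau^{-d/2}$.*

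**Step II.** The factor $\delta^{1/2}$ produces the exponent $\gamma_d$ in the following bound on the noise.

**Lemma 3.2.** *Let $K\subset D$ be compact. Almost surely there are $\Gamma,n_0<\infty$ such that, for all $n\ge n_0$, all $A$ and all $(h,\Delta)\in\mathcal C_A$,*
$$\Big|\sum_{i\le n:\,X_i\in K}\epsilon_ih(X_i)\Big|\le\Gamma A^{q+1}r_n\Big(1+\frac Q{r_n}\Big)^{\vartheta},\qquad
Q=\sum_{\substack{i\le n:\,X_i\in K\\ h(X_i)\ne0}}\big(|h(X_i)|+|\Delta(X_i)|\big)^2 .$$

**Step III.** Fix an increasing sequence of compact convex subsets of $\mathfrak X^\circ$ whose interiors cover $\mathfrak X^\circ$. The sets $K$ and $K'$ below are members of this sequence, so only countably many null sets arise.

Given $K$, choose $\alpha\in(0,1]$ such that $K_j=K+B(0,j\alpha)\subset\mathfrak X^\circ$ for $j=1,2$. Let $M=M_n(K)$ be the least number, not smaller than one, that bounds $|\psi_n|$, $|\phi|$ and the norms of their subgradients on $K_1$.

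**Lemma 3.3.** *There is $q'=q'(d,p)$ such that almost surely, for some $\Gamma_K<\infty$ and all large $n$, the following holds. Let $0<t\le M$, and suppose that either $x_0\in K$ and $u(x_0)\le-2t$, or $x_0\in K_2$ and $u(x_0)\ge2t$. Then the correction at $(x_0,t)$ satisfies*
$$S_n(h)\le2T_n(K)+\Gamma_K(M/t)^{q'}Mr_n.$$

**Step IV.** In the other direction, a correction is large on a whole ball.

**Lemma 3.4.** *Let $0<t\le M$, and suppose that one of the following holds:*

- *(L) $x_0\in K$ and $u(x_0)\le-2t$;*
- *(U) $x_0\in K_2$, and a support plane $\ell$ of $\psi_n$ at a point of $K_1$ satisfies $\ell(x_0)\ge\phi(x_0)+2t$.*

*Then the correction at $(x_0,t)$ satisfies $|h|\ge t/2$ on a ball of radius $c_Kt/M$ contained in $K_2$, where $c_K>0$ depends only on $K$ and $\alpha$.*

For each fixed radius, there is a finite family of balls in $\mathfrak X^\circ$ such that every ball of that radius in $K_2$ contains one of them. Hence (C2) holds uniformly over such balls.

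**Step V.** We show that $M_n(K)$ stays bounded. By (C3), we may discard finitely many members of the sequence and assume that $T_n(K)=O(m_n)$.

There is $c\in(0,1)$ such that, whenever $M$ is large enough, one of two alternatives holds:

- $\psi_n(x_0)\le-cM$ for some $x_0\in K$;
- a support plane of $\psi_n$ at a point of $K_1$ is at least $cM$ at some $x_0\in K_2$.

Indeed, suppose that both fail. Then $\psi_n\le cM$ on $K_1$ and $\psi_n\ge-cM$ on $K$, so convexity gives $\psi_n\ge-CcM$ on $K_1$, with $C$ depending only on $K$ and $\alpha$. Evaluating a support plane at distance $\alpha$ in the direction of its gradient bounds its slope by $(C+1)cM/\alpha$. For small $c$ and large $M$, this contradicts the definition of $M$.

Thus for large $M$, (L) or (U) holds with $t=cM/4$. Lemmas 3.3 and 3.4 and (C2) give
$$c'M^2m_n\le2T_n(K)+C'Mr_n,$$
with positive $c'$ and $C'$ independent of $n$. Since $T_n(K)$ and $r_n$ are $O(m_n)$, we obtain $\limsup_nM_n(K)<\infty$.

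**Step VI.** Suppose that $\|u\|_K\ge2t$ infinitely often, for some $t\in(0,1]$. For those $n$, (L) or (U) holds at some $x_0\in K$. By Step V, Lemma 3.4 and (C2), the correction satisfies $S_n(h)\ge c_0m_n$ for some $c_0>0$ and all large such $n$.

By (C3), choose $K'\supset K$ with $\limsup_nT_n(K')/m_n<c_0/4$. The correction does not depend on the compact set. Lemma 3.3 and Step V, applied to $K'$, therefore give $S_n(h)\le c_0m_n/2+O(r_n)$. This contradicts $r_n=o(m_n)$ and proves (i).

We now use Rockafellar (1970, Theorem 24.5). Suppose that finite convex functions $f_n$ converge pointwise to a finite $f$ on an open convex set, and that $x_n\to x$ in that set. The theorem states that $\limsup f_n'(x_n;v)\le f'(x;v)$ and that, for each $\eta>0$, eventually $\partial f_n(x_n)\subset\partial f(x)+B(0,\eta)$. This gives (ii) and (iii).

In the setting of (iv), suppose that $x_n\to x$ in $K$ along a subsequence, and let $\xi_n\in\partial\psi_n(x_n)$. The same theorem shows that $\xi_n$ and $\nabla\phi(x_n)$ both tend to $\nabla\phi(x)$. Compactness gives (iv). ∎

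*Proof of Theorem 3.2.* After a translation and a dilation, $B_0=B(0,2)$. Write $a=n^{\gamma_d}$ and $w=(a/n)^{1/2}$. The free points will lie in a thin spherical shell.

**Lemma 3.5.** *Let $n$ be large, and let $I$ be a nonrandom set of between $n/2$ and $n$ indices. There are nonrandom points $X_i\in B_0$, $i\in I$, and a nonrandom set $I_0\subset I$ with $\#(I\setminus I_0)\le a$, partitioned into groups whose design points have diameter at most $2w$. There is also a convex function $f$, depending only on $(\epsilon_i)_{i\in I_0}$, such that:*

1. *$|f(x)|\le C(1+|x|)$ for all $x$, and $|f(X_i)|\le Cw$ for $i\in I_0$;*
2. *the average of $f(X_i)$ over each group has absolute value at most $w^2$;*
3. *$\sum_{i\in I_0}\epsilon_if(X_i)\ge ca$ with probability tending to one as $n\to\infty$.*

Choose $0=n_0<n_1<\cdots$, with $n_1$ large, such that $m_{n_k}\le Cn_k^{\gamma_d}$ and $n_{k-1}\le n_k^{\gamma_d}$. For each $k$, apply the lemma with $n=n_k$ to the free indices in $(n_{k-1},n_k]$. This defines the design. From now on $n$ runs through $(n_k)$.

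The set $I_1=\{1,\dots,n\}\setminus I_0$ has $O(a)$ elements. Given $f$, the sum $\sum_{I_1}\epsilon_if(X_i)$ has mean zero and variance $O(a)$. Hence $\sum_{i\le n}\epsilon_if(X_i)\ge ca/2$ with probability tending to one, and therefore infinitely often almost surely. Taking $g=\psi_n+f$ in (1), we get
$$\sum_{i\le n}u(X_i)f(X_i)\ge ca/2\quad\text{infinitely often.}\tag{4}$$

Suppose that (i) holds. Then so does (iv), by the last part of Step VI. Thus the supremum norm and the Lipschitz constant of $u$ on $B_0$ both tend to zero. On each group $u$ is an $o(1)$ constant plus a term that is $o(w)$, uniformly over the groups. Properties 1 and 2 give
$$\sum_{i\in I_0}u(X_i)f(X_i)=o(nw^2)=o(a).$$

To treat $I_1$, let $\bar\psi_n$ be the supremum of the support planes of $\psi_n$ at points of $B_0$. It equals $\psi_n$ on $B_0$ and is bounded on $\mathfrak X$, uniformly in large $n$. By minimality and the strong law,
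$$\sum_{i\le n:\,X_i\notin B_0}(Y_i-\psi_n(X_i))^2\le\sum_{i\le n:\,X_i\notin B_0}(Y_i-\bar\psi_n(X_i))^2=O(m_n).$$
So the sum of $u(X_i)^2$ over the same indices is $O(m_n)$.

Given $\eta>0$, choose a compact $K$ with $B_0\subset K\subset\mathfrak X^\circ$ such that eventually at most $\eta m_n$ design points lie outside $K$. The Cauchy–Schwarz inequality gives
$$\sum_{i\in I_1}|u(X_i)|\le O(a)\|u\|_K+\sqrt\eta\,O(m_n),$$
with implied constants independent of $\eta$. This sum is therefore $o(a)$. Since $f$ is uniformly bounded on $\mathfrak X$, the left side of (4) is $o(a)$, a contradiction. ∎

Corollary 3.3 follows by combining the two theorems.

### 3.5 The componentwise nonincreasing case

Theorem 3.1 remains true when $\phi$ is componentwise nonincreasing and $\psi_n$ is fitted under this additional constraint. Every affine minorant of a finite nonincreasing function on $\mathbb R^d$ is nonincreasing. Hence the comparison functions of Section 2.2 satisfy the constraint, and (2) applies to them. The proof of Theorem 3.1 uses minimality only through (2).

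## 4 Proofs of the lemmas

### 4.1 Proof of Lemma 3.1

The map $(y,z)\mapsto y\chi((|y|+|z|)/\delta)$ is $3$-Lipschitz in each variable. So any two pairs in $\mathcal C_A$ satisfy, pointwise,
$$|h^{[\delta]}-\tilde h^{[\delta]}|\le|h-\tilde h|+|\Delta-\tilde\Delta|.\tag{5}$$
Put $\delta'=48\sqrt d\,A^2\delta$. If $\delta'>1$, apply Bronshtein's bound (A.1) to the functions $f_j$ and $\rho_j(\cdot-x_0)$. The entropy is then at most $C(A/\tau)^{d/2}\le CA^{d/2+1}\delta^{1/2}\tau^{-d/2}$. Assume from now on that $\delta'\le1$.

Write $y=x-x_0$. The function $h^{[\delta]}$ vanishes outside the layer $\{x\in D:|\Delta(x)|\le12A\delta\}$. In this layer $2A|y|\ge|\rho_1(y)-\rho_2(y)|\ge1/2$, and therefore $(y,\Delta(x))$ belongs to
$$Z=\{(y,z)\in\mathbb R^{d+1}:|y|_\infty\le1,\ |z|\le\delta'|y|_\infty\}.$$

We next straighten the layer while preserving convexity. On $D$, the function $f_j$ is the supremum of its support planes at points of $D$. Write these as $\langle\xi,y\rangle+b$, so that $|\xi|\le A$ and $|b|\le3A$. Taking the supremum over the same pairs $(\xi,b)$, define
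$$f_j^\sharp(y,z)=\sup_{(\xi,b)}\big\{\langle\xi,y\rangle+bz+(3A-b)\rho_1(y)+(3A+b)\rho_2(y)\big\}.$$
This function is sublinear and $10A^2$-Lipschitz on $\mathbb R^{d+1}$. Moreover $f_j^\sharp(y,\Delta(x))=f_j(x)+3A(\rho_1+\rho_2)(y)$, so
$$h(x)=f_1^\sharp(y,\Delta(x))-f_2^\sharp(y,\Delta(x)),\qquad x\in D.\tag{6}$$

Let $\tau'=\tau/(106A^3)$. Partition $\mathcal C_A$ into sets on which each of the following varies by at most $\tau'$: the point $x_0$, the functions $\rho_j$ on $[-1,1]^d$, and the functions $f_j^\sharp$ on $Z$.

By homogeneity, it suffices to control $\rho_j$ on the $2d$ facets of the cube, and $f_j^\sharp$ on the products of these facets with $[-\delta',\delta']$. Apply (A.1) in dimension $d-1$ to the former. Apply Lemma A.1 to the latter, after division by $10A^2$. The logarithm of the number of sets needed is at most
$$C\log(C/\tau')+C(A/\tau')^{(d-1)/2}+C\sqrt{\delta'}\,(A^2/\tau')^{d/2}\le CA^q\delta^{1/2}\tau^{-d/2},$$
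because $d\ge2$ and $\tau\le\delta$.

Two pairs in the same set satisfy $|\Delta-\tilde\Delta|\le4A\tau'$ on $D$. If $x$ lies in the layer of either pair, then (6) gives
$$|h(x)-\tilde h(x)|\le2\tau'+20A^2(\tau'+4A\tau')\le102A^3\tau'.$$
Elsewhere both truncated functions vanish. By (5), they differ by at most $\tau$ on $D$. ∎

### 4.2 Proof of Lemma 3.2

For $d=1$, regard the design as lying on an axis of $\mathbb R^2$, and extend all functions to be constant in the second coordinate. We may thus assume $d\ge2$. All sums over $i$ are restricted to $i\le n$ with $X_i\in K$.

Put
$$(\kappa,\beta)=\Big(\frac12,\frac{5-d}4\Big)\quad(d\le4),\qquad(\kappa,\beta)=\Big(\frac2d,\frac1d\Big)\quad(d\ge5).$$
Let $L_n=\log n$ if $d=4$, and $L_n=1$ otherwise. In case (a), set $w=(a_n/n)^{1/2}$. Direct calculation gives
$$n^{1-\kappa}L_nw^\beta=a_n,\qquad a_n\ge w^{-(d-1)/2},\qquad2\vartheta(1-\kappa)>\beta,\tag{7}$$
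where the last inequality is equivalent to $p>p_d$. In case (b), set $w=1$.

*Decomposition.* Let $\delta_0\in[w,2w)$ be a power of two, and consider the levels $\delta_k=2^k\delta_0\le1$. Then $h/(6A)=\sum_kv_k$, where
$$v_0=h^{[\delta_0]},\qquad v_k=h^{[\delta_k]}-h^{[\delta_{k-1}]}\quad(k\ge1).$$
We have $|v_k|\le2\delta_k$. For $k\ge1$, $v_k(x)\ne0$ implies $h(x)\ne0$ and $|h(x)|+|\Delta(x)|\ge\delta_k$. Thus, for every $k$, the fraction of the $n$ indices with $X_i\in K$ and $v_k(X_i)\ne0$ is at most $4(w/\delta_k)^2(1+Q/r_n)$. By Hölder's inequality and (C1),
$$\sum_{i:\,v_k(X_i)\ne0}W_i\le\Lambda V_k,\qquad V_k=n(w/\delta_k)^{2\vartheta},\qquad\Lambda=\Gamma_0(1+Q/r_n)^\vartheta,\tag{8}$$
where $\Gamma_0\ge1$ is almost surely finite and does not depend on $n$, $A$ or the pair.

*A martingale inequality.* Let $g$ be nonrandom, bounded and measurable. Since $e^{x-x^2/2}\le1+x+x^2/2$ for real $x$, the process
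$$\exp\Big\{\lambda\sum_i\epsilon_ig(X_i)-\frac{\lambda^2}2\sum_iW_ig(X_i)^2\Big\}$$
is a supermartingale for each real $\lambda$. Hence, for $\lambda,y>0$,
$$\mathbf P\Big(\Big|\sum_i\epsilon_ig(X_i)\Big|>\frac\lambda2\sum_iW_ig(X_i)^2+\frac y\lambda\Big)\le2e^{-y}.\tag{9}$$

*Chaining.* Fix $k$, and write $\delta,V,v$ for $\delta_k,V_k,v_k$. Let $\tau_l=2^{-l}\delta$ and $H_l=\delta^{1/2}\tau_l^{-d/2}$. Then $1\le H_0\le V\le n$; in case (a) this follows from $V\ge a_n$ and (7). Let $l_*$ be the first $l$ with $H_l\ge V$. Then $l_*=O(\log n)$ and $H_{l_*}\le2^{d/2}V$.

By Lemma 3.1, the possible functions $v$ have a nonrandom $\tau_l$-net of size at most $\exp(CA^qH_l)$. If $\tilde v$ is an element of this net within $\tau_l$ of $v$, set
$$\pi_lv=\operatorname{sign}(\tilde v)\,(|\tilde v|-\tau_l)_+,\qquad \pi_{-1}v=0.$$
For $l\ge0$, the function $\pi_lv$ is within $2\tau_l$ of $v$ and vanishes wherever $v$ does. Each increment $g=\pi_lv-\pi_{l-1}v$ is bounded by $6\tau_l$ and belongs to a nonrandom set of size at most $\exp(2CA^qH_l)$.

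Apply (9) to all these increments, with
$$\lambda=\tau_l^{-1}\sqrt{(H_l+\log n)/V},\qquad y=C_1A^q(H_l+\log n).$$
For large $C_1$, the total failure probability for given $(n,A,k,l)$ is at most $2n^{-3A}$. There are $O(\log^2n)$ pairs $(k,l)$. By the Borel–Cantelli lemma, almost surely no failure occurs for any large $n$, whatever $A$, $k$ and $l$ are. Using (8), we then have
$$\Big|\sum_i\epsilon_ig(X_i)\Big|\le CA^q\Lambda\tau_l\sqrt{V(H_l+\log n)}.$$

Since $|\epsilon_i|\le W_i$, the remainder $v-\pi_{l_*}v$ contributes at most $2\tau_{l_*}\Lambda V\le2\Lambda\tau_{l_*}\sqrt{VH_{l_*}}$. Also,
$$\sum_{l\le l_*}\tau_l\sqrt{VH_l}=\sqrt V\,\delta^{1/4}\sum_{l\le l_*}\tau_l^{1-d/4}\le CL_nV^{1-\kappa}\delta^\beta.$$
Indeed, for $d\le3$ the first term dominates, and for $d=4$ all terms are equal. For $d\ge5$ the last term dominates, and $\tau_{l_*}\le\delta^{1/d}V^{-2/d}$. We conclude that
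$$\Big|\sum_i\epsilon_ih(X_i)\Big|\le CA^{q+1}\Lambda\sum_k\Big(L_nV_k^{1-\kappa}\delta_k^\beta+\delta_k\sqrt{V_k\log n}\Big).\tag{10}$$

*Summation.* In case (b) there is a single level, with $\delta_0=1$ and $V_0=n$, so the sum in (10) is $O(b_n)$.

In case (a), the first summand equals $a_n(\delta_k/w)^{\beta-2\vartheta(1-\kappa)}$. These terms sum to $O(a_n)$ by (7). The second summands total $O(w^\vartheta\sqrt{n\log n})$, and
$$\frac{w^\vartheta\sqrt{n\log n}}{a_n}=w^{\vartheta-2}n^{-1/2}\sqrt{\log n}\to0.$$
For $d\le4$ this holds because $n^{-1/2}\le w^{2-\beta}$ and $\vartheta>\beta$. For $d\ge5$ it holds because $n^{-1/2}\le w^{9/4}$. ∎

### 4.3 Proof of Lemma 3.3

Shrinking the covariate space by a fixed factor increases $M$ by at most that factor, so we may assume $K_2\subset D$. Let $s_j=2^{-j}t$. Put $h^{(j)}=h_{s_j}$ if $u(x_0)\ge2t$, and $h^{(j)}=h$ otherwise.

We claim that, unless $h^{(j)}$ vanishes on $K$, there is $(\bar h,\Delta)\in\mathcal C_{A_j}$, with $A_j=\lceil3M/(\alpha s_{j+1})\rceil$, such that
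$$\bar h=\frac{h^{(j)}}M\ \text{ on }K,\qquad|\bar h|+|\Delta|\le\frac{|h^{(j+1)}|}{s_{j+1}}\ \text{ on }K\cap\{h^{(j)}\ne0\}.\tag{11}$$

The convex functions $\psi_n/M$ and $(\psi_n-h^{(j)})/M$ are bounded by one on $K_1$. So their support planes at points of $K$ have slope at most $2/\alpha$. Let $f_1$ and $f_2$ be the respective suprema of these planes, and let $\bar h=f_1-f_2$. It remains to construct $\Delta$.

Suppose that $u(x_0)\ge2t$. Let $x\in K$ with $h^{(j)}(x)\ne0$, and let $r\in\{s_j,s_{j+1}\}$. By Lemma 2.2, $U_r(x)=g_r(x)\ge-M$. Any $\ell\in\mathcal P_r$ with $\ell(x)\ge-2M$ has slope at most $3M/\alpha$, because $\ell\le M$ on $B(x,\alpha)$. Thus
$$U_r(x)=\phi(x_0)+r+\rho^{(r)}(x-x_0),\qquad
\rho^{(r)}(y)=\sup\{\langle\nabla\ell,y\rangle:\ell\in\mathcal P_r,\ |\nabla\ell|\le3M/\alpha\}.$$
Take $\rho_1=\rho^{(s_j)}/s_{j+1}$ and $\rho_2=\rho^{(s_{j+1})}/s_{j+1}$. At every such $x$ we have $\Delta=(U_{s_j}-U_{s_{j+1}})/s_{j+1}$. Now (11) follows from (3) and $s_{j+1}\le M$.

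Suppose instead that $u(x_0)\le-2t$, so that $h=-(\ell-\psi_n)_+$. The convex set $P=\{\psi_n\le\ell\}$ contains $B(x_0,\alpha t/M)$. The gauge $\rho$ of $P-x_0$ is therefore sublinear and $M/(\alpha t)$-Lipschitz. Let $\Delta(x)=1-\rho(x-x_0)$. For $x\in P$ and $\rho(x-x_0)<\theta\le1$, the point $x_0+(x-x_0)/\theta$ lies in $P$. Concavity of $\ell-\psi_n$ then gives $|h(x)|\ge2t(1-\theta)$. Hence $0\le\Delta\le|h|/(2t)$ on $P$, and (11) follows.

Let $E_j=S_n(h^{(j)})$. By (11), $Q\le E_{j+1}/s_{j+1}^2\le A_j^2E_{j+1}/M$. Inequality (2) and Lemma 3.2 give
$$E_j\le T_n(K)+2\Gamma A_j^{q+3}Mr_n\Big(1+\frac{E_{j+1}}{Mr_n}\Big)^\vartheta.$$
By (2), this also holds when $h^{(j)}$ vanishes on $K$.

Set $q'=(q+3)p/2$ and $\omega=2^{-q'-1}$. Since $1/(1-\vartheta)=p/2$, Young's inequality yields
$$E_j\le T_n(K)+\omega E_{j+1}+\Gamma'2^{jq'}(M/t)^{q'}Mr_n,$$
where $\Gamma'$ depends only on $\Gamma$, $\alpha$, $d$ and $p$. Every $E_j$ is at most $S_n(u)<\infty$, so $\omega^jE_j\to0$. Iteration gives $E_0\le2T_n(K)+2\Gamma'(M/t)^{q'}Mr_n$. ∎

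### 4.4 Proof of Lemma 3.4

In case (L), the function $h$ is $2M$-Lipschitz on $K_1$ and $|h(x_0)|\ge2t$. So $|h|\ge t$ on $B(x_0,\alpha t/(2M))$.

In case (U), we have $u(x_0)\ge2t$. Let $R$ be the diameter of $K_1$ and put $\theta=t/(2M(3+R))$. For $x\in K_1$ we have $\ell(x)\ge-M(1+R)$ and $g_t(x)\le M$. The function $\ell-g_t$ is concave, is at most $h$, and is at least $t$ at $x_0$. Hence
$$h((1-\theta)x_0+\theta x)\ge(1-\theta)t-\theta M(2+R)\ge t/2.$$
The set $(1-\theta)x_0+\theta K_1$ lies in $K_2$ and contains a ball of radius $\theta\alpha$. ∎

### 4.5 Proof of Lemma 3.5

We shall choose unit vectors $\theta_1,\dots,\theta_k$ and a set of $J$ radii. Assign the indices in $I$, $J$ at a time, to the $J$ points with these radii on the ray through $\theta_j$, letting $j$ run cyclically through $1,\dots,k$. Each completed batch is a group, and $I_0$ is the union of the groups. Fewer than $J$ indices remain, and in both constructions $J\le a$.

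*The case $d\le4$.* Here $a=w^{-(d-1)/2}$. Choose $k\asymp a$ unit vectors at mutual distance at least $3\sqrt w$, and use the two radii $1\pm w$. Let $Z_j$ be the sum of the errors indexed by $I_0$ at $(1+w)\theta_j$, minus the corresponding sum at $(1-w)\theta_j$. Define
$$f(x)=\max_j\zeta_j(\langle\theta_j,x\rangle-1),\qquad\zeta_j=1+\mathbf 1\{Z_j>0\}.$$

At $(1\pm w)\theta_j$, every term other than the $j$th is at most $-7w/2$. So $f((1\pm w)\theta_j)=\pm\zeta_jw$, which gives properties 1 and 2. Moreover,
$$\sum_{i\in I_0}\epsilon_if(X_i)=w\sum_j\big(Z_j+(Z_j)_+\big).$$
The $Z_j$ are independent and centered. Each is a sum of order $n/k\to\infty$ independent copies of $\epsilon_1-\epsilon_2$, so the central limit theorem gives $\mathbf E(Z_j)_+\ge c\sqrt{n/k}$. The displayed sum thus has mean at least $cw\sqrt{nk}\asymp a$ and variance at most $Cnw^2=Ca$. Chebyshev's inequality gives property 3.

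*The case $d\ge5$.* We raise selected tangent planes of a function with large curvature across the shell. Cheng and Zhang (2026) use this device near a face of the domain.

Here $n=w^{-(2d-1)/2}$. Use the radii $1+lw^{3/2}$ for $1\le l\le J=\lfloor w^{-1/2}\rfloor$. Choose $k\asymp w^{-(d-1)}$ unit vectors at mutual distance at least $w$, with $kJ\le n/2$. There are $kJ\asymp n$ sites, and each is used between one and $C$ times by $I_0$.

Let $G(r)=(r-1)+(r-1)^2/(2w)$, so that $1\le G'\le2$ on $[1,1+w]$. For a site $z=r\theta$, put $\ell_z(x)=G(r)+G'(r)(\langle\theta,x\rangle-r)$. At any other site $z'=r'\theta'$,
$$G(r')-\ell_z(z')=\frac{(r'-r)^2}{2w}+\frac{G'(r)\,r'\,|\theta-\theta'|^2}2\ge\frac{w^2}2.$$
Let $Z_z$ be the sum of the errors indexed by $I_0$ at $z$, and let $\bar G$ be the average of $G$ over the radii. Define
$$f=\max_z\Big(\ell_z+\frac{w^2}2\mathbf 1\{Z_z>0\}\Big)-\bar G.$$

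At each site, $f(z)=G(|z|)-\bar G+\frac12w^2\mathbf 1\{Z_z>0\}$. This gives properties 1 and 2. The variables $Z_zf(z)$ are independent, and Jensen's inequality gives $\mathbf E(Z_z)_+\ge\mathbf E(\epsilon_1)_+>0$. So their sum has mean at least $cnw^2=ca$ and variance at most $Cnw^2=Ca$. Chebyshev's inequality again gives property 3. ∎

## A Appendix

### A.1 Results from convex analysis

Bronshtein (1976) proved the following; see also Guntuboyina and Sen (2013). On a fixed cube in $\mathbb R^k$, the convex functions that are bounded by $A$ and $A$-Lipschitz have $\tau$-entropy at most
$$C(A/\tau)^{k/2}\tag{A.1}$$
for every $\tau>0$, where $C$ depends only on $k$ and the cube.

We need a version for thin boxes. Its proof uses Moreau envelopes, which Wang (2026) also uses to bound the noise in convex regression.

**Lemma A.1.** *Let $d\ge2$ and $0<\tau\le\delta\le1$. Consider the convex $1$-Lipschitz functions $f$ on $\mathbb R^d$ with $|f(0)|\le1$. Their restrictions to $[-1,1]^{d-1}\times[-\delta,\delta]$ have $\tau$-entropy at most $C\delta^{1/2}\tau^{-d/2}$.*

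**Proof.** Let $f_\delta(y,z)=f(y,\sqrt\delta z)$ and $P=[-1,1]^{d-1}\times[-\sqrt\delta,\sqrt\delta]$. We must cover the functions $f_\delta$ on $P$. All their subgradients also lie in $P$.

The envelope $e_f(v)=\min_x\{f_\delta(x)+|x-v|^2/2\}$ is convex. Its gradient is $1$-Lipschitz and is a subgradient of $f_\delta$ at the minimizer (Moreau, 1965). Also $|e_f(0)|\le2$. For $x\in P$,
$$f_\delta(x)=\max_{v\in2P}\{e_f(v)-|x-v|^2/2\},$$
with equality attained at $v=x+\xi$ for any $\xi\in\partial f_\delta(x)$. It therefore suffices to cover the envelopes on $2P$.

By (A.1), the envelopes split into $\exp(C\delta^{-(d-1)/2})$ sets, in each of which the restrictions to $2P\cap\{z=0\}$ differ by at most $\delta$. Fix one set and a member $e_*$ of it. Since $|\partial_ze_f|\le\sqrt\delta$, every member $e$ satisfies $|e-e_*|\le5\delta$ on $2P$.

Cover $2P$ by $C\delta^{-(d-1)/2}$ cubes of the form $v_0+\sqrt\delta\,[0,1]^d\subset2P$. On $[0,1]^d$, the function $v\mapsto(e-e_*)(v_0+\sqrt\delta v)/\delta$ is bounded by $5$ and has a $2$-Lipschitz gradient. Its gradient is thus bounded by a constant, and adding $|v|^2$ makes the function convex. By (A.1), these functions have $(\tau/\delta)$-entropy at most $C(\delta/\tau)^{d/2}$.

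Summing over the cubes and including the choice of the set gives the bound $C\delta^{-(d-1)/2}(\delta/\tau)^{d/2}=C\delta^{1/2}\tau^{-d/2}$. ∎
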